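\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Sm}{\mathsf S_*}
\newcommand{\Mh}{\widehat M}
\newcommand{\Tb}{\bar T}
\newcommand{\Hb}{\bar H}
\newcommand{\Po}{P_\circ}
\newcommand{\nn}[1]{\|#1\|_n}
\newcommand{\ns}[1]{\|#1\|_\sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sep}{sep}

\title{The Exact SNR of Poly-GNNs and Their Critical Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the signal-to-noise ratio (SNR) of the poly-GNN features $A^kX$ in a general contextual stochastic block model with $n$ nodes and degree scale $\nu$. Vinas and Amini showed that it has order $\sqrt\nu$ when $\nu\gtrsim\log n$ and $k\lesssim\log\nu$, with one of their two bounds holding only with constant probability. They later proved a central limit theorem at fixed depth. We show that, with high probability, one sharp ceiling of order $\sqrt\nu$ bounds the SNR at all depths at once. Under a spectral gap and a separation condition, we compute the SNR up to a factor $1+o(1)$ for depths up to a constant times $\min\{\sqrt n,\nu^2\log\nu\}$. This range is optimal: beyond it, the rate $\sqrt\nu$ is lost. The degree may grow arbitrarily slowly, and the features need only four moments.
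\end{abstract}

\section{Introduction}

Depth is a basic design choice for a graph neural network (GNN). Each round of aggregation averages out noise in the node features, but it also brings in noise from the graph. Vinas and Amini~\cite{VA24} showed that, for linear networks on community-structured graphs, the two effects balance: a network with $k$ layers separates the classes at the same rate as a network with one. Their theorem and its sequel~\cite{VA25} concern depths that are fixed or very small compared with the degree. They do not say whether a much deeper network could do better, or how long the balance lasts. This paper answers both questions.

\subsection{Node Classification with Poly-GNNs}

We observe an adjacency matrix $A\in\{0,1\}^{n\times n}$ and features $X\in\mathbb R^{n\times d}$ with rows $x_i$. Node $i$ has a label $y_i\in[L]$, which we treat as deterministic. A poly-GNN of depth $k$ applies a linear classifier to the rows of $\phi_k:=A^kX$.

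Call a matrix $U$ with $n$ rows \emph{class-constant} if its $i$th row $U_i$ depends only on $y_i$, and put $\sep(U):=\min_{y_i\ne y_j}\|U_i-U_j\|_2$. For any $U$, let $\nn U^2:=\frac1n\sum_i\|U_i\|_2^2$. The SNR of~\cite{VA24} is
\[
\frac1{\rho_k}:=\frac{\sep(M_k)}{D_k},\qquad M_k:=\ex\phi_k,\qquad D_k:=\nn{\phi_k-M_k}.
\]

\subsection{CSBM and an Orthogonal Noise Decomposition}

In the contextual stochastic block model (CSBM)~\cite{DSMM}, $A$ is symmetric with zero diagonal, and the entries $A_{ij}\sim\mathrm{Bern}(p_{ij})$, $i<j$, are independent, where $p_{ij}=B_{y_iy_j}$. The features are $x_i=\mu_{y_i}+\varepsilon_i$, with centered noise vectors that are independent of each other and of $A$. Write
\[
X=M+\Ec,\quad M:=\ex X,\qquad A=P+W,\quad P:=(p_{ij})_{i,j\in[n]}.
\]
Note that $W_{ii}=-p_{ii}$. By symmetry, $M_k$ is class-constant.

Let $Q$ be the orthogonal projection onto the space $\Vc$ of class-constant vectors, and let $Q^\perp=I-Q$. Then $P=QPQ$. We split $\phi_k$ into its empirical class means $\Mh_k:=Q\phi_k$ and the residual $\psi_k:=Q^\perp\phi_k$, so that
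\begin{equation}\label{eq:pyth}
D_k^2=\nn{\psi_k}^2+\nn{\Mh_k-M_k}^2 .
\end{equation}
The first term is the \emph{within-class noise}. We will see that it comes almost entirely from the last layer. The second term is the \emph{drift} of the class means. It accumulates over the layers and determines the critical depth.

\subsection{Paper Overview}

\paragraph{Technical Contributions}
Our estimates must lose no constant factor per layer. Three devices achieve this.
\begin{itemize}
\item Log-convexity of $k\mapsto\nn{\phi_k}$ lets us measure errors against the current features, whatever their growth rate.
\item A renewal equation on $\Vc$ sums the deterministic effect of graph noise to all orders. We expand around its solution, which can differ from $P^k$ by an exponentially large factor.
\item A moment bound for walks in $W$ has no dependence on $\log n$ and gains the logarithm needed to reach depth $\nu^2\log\nu$.
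\end{itemize}
Section~\ref{sec:main} states the results and compares them with earlier work. Sections~\ref{sec:signal} and~\ref{sec:noise} treat the signal and the noise. The appendices contain three deferred proofs.

\paragraph{Notation.}
We write $\ip U{U'}=\frac1n\operatorname{tr}(U^TU')$, and $\|\cdot\|$ is the operator norm. The $L^q$ norm of a random operator is that of its operator norm. For a random feature matrix it is that of $\nn\cdot$. We write $Y_n\asymp_P b_n$ if both $Y_n/b_n$ and $b_n/Y_n$ are $O_P(1)$.

\section{Main result}\label{sec:main}

Let $p:=\max B_{\ell\ell'}$ and $\nu:=np$. Let $\pi_\ell$ be the proportion of nodes in class $\ell$. Fix $\gamma\in(0,1)$. We assume throughout:
\begin{itemize}
\item[(H1)] $L\ge2$, $p\le1-\gamma$, and every class $\ell$ has $\pi_\ell\ge\gamma$ and $\max_{\ell'}B_{\ell\ell'}\ge\gamma p$.
\item[(H2)] $\ex\|x_i\|_2^4\le1$ for all $i$, and $\nn{PM}\ge\gamma\nu$.
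\end{itemize}
The SNR does not change when $X$ is rescaled. After rescaling, these conditions follow from the sub-Gaussian noise and assumptions (A1)--(A5) of~\cite{VA24}, with the constants there held fixed. In particular, since $\|P\|\le\nu$, their separation condition at any one depth implies the second half of (H2).

Let $\lambda:=\|P\|\in[\gamma\nu,\nu]$ be the Perron eigenvalue of $P$, and let $\Po:=P/\lambda$. Some results use a spectral gap:
\begin{itemize}
\item[(G)] $\lambda$ is simple, and all other eigenvalues of $P$ have modulus at most $(1-\gamma)\lambda$.
\end{itemize}
Under (G), $u$ is the Perron vector with $\nn u=1$, and $\Pi$ is the orthogonal projection onto $u$.

The constants $c,C>0$, and those in $O(\cdot)$, depend only on $\gamma$ and may change from line to line. We fix a sufficiently small $c_*=c_*(\gamma)\le1/8$ and then assume that $\nu\ge\nu_0(\gamma)$ is sufficiently large. No constant depends on $n$, $d$ or $k$.

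Let $\sigma_j^2:=\sum_{i\ne j}p_{ij}(1-p_{ij})$ be the variance of the degree of $j$, and put $\ns U^2:=\frac1n\sum_j\sigma_j^2\|U_j\|_2^2$. By (H1),
\begin{equation}\label{eq:basic}
c\sqrt\nu\,\nn U\le\ns U\le\sqrt\nu\,\nn U,\qquad |\sep(U)-\sep(U')|\le C\nn{U-U'},
\end{equation}
where $U,U'$ are class-constant in the second inequality. Define the \emph{ceiling} and the \emph{separation factor} by
\[
\Sm:=\max_{U}\frac{\sep(PU)}{\ns U}\le C\sqrt\nu,\qquad \xi_k:=\sep(\Po^kM)\le C.
\]
The maximum is over nonzero class-constant $U\in\mathbb R^{n\times d}$. Finally, for $z\in\mathbb R$, let
\begin{equation}\label{eq:R}
R_k(z):=\frac{\bigl(N_k^2+\nn{P^k(\Ec+zM)}^2\bigr)^{1/2}}{\sep(P^kM)},\qquad
N_k^2:=\ns{P^{k-1}M}^2+1\{k=1\}\,\ex\ns\Ec^2 .
\end{equation}
The quantity $R_k(0)$ does not involve the random graph. If $\nu=o(n)$ and $\xi_k\ge c$, it is asymptotic in probability to the deterministic number $N_k/\sep(P^kM)$.

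\subsection{Informal statement}

\begin{thm}[Informal]
Let $\nu\to\infty$ at any speed. With high probability, no depth has SNR larger than $\Sm+o(\sqrt\nu)$. Suppose also that the model has a spectral gap, that its Perron vector separates the classes, and that its class means are linearly independent. Then $\rho_k/R_k(0)\to1$ in probability for depths $k=o(k_{\rm crit})$, where
\[
k_{\rm crit}:=\min\{\sqrt n,\ \nu^2\log\nu\}.
\]
The SNR has order $\sqrt\nu$ for $k\le c_*k_{\rm crit}$, and it is $o_P(\sqrt\nu)$ when $k/k_{\rm crit}\to\infty$.
\end{thm}

The two scales have different causes. At depth $\sqrt n$, the fluctuation of the top eigenvalue of $A$, compounded over $k$ layers, becomes as large as the noise of the last layer. At depth $\nu^2\log\nu$, rare nodes of degree about $\nu^2$ take over the expectation $M_k$.

\subsection{Formal statement}

\begin{thm}[Ceiling at all depths]\label{thm:ceiling}
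With probability at least $1-C\sqrt\nu/n$,
\[
\sup_{k\ge1}\frac1{\rho_k}\le\Sm+C\nu^{1/4}.
\]
In particular, $\inf_{k\ge1}\sqrt\nu\,\rho_k\ge c$ on this event.
\end{thm}

\begin{thm}[Exact SNR]\label{thm:exact}
Let $1\le k\le c_*\nu^2\log\nu$. Put $\delta_k=1/\nu$ if {\rm(G)} holds, and $\delta_k=k/\nu$ otherwise. For every $\eta$ with $\nu^{-1/2}+\delta_k/\xi_k\le\eta\le c$,
\[
\pr\Bigl(\Bigl|\frac{\rho_k}{R_k(0)}-1\Bigr|>C\eta\Bigr)\le\frac{Ck^2}{n\eta^2\xi_k^2}.
\]
\end{thm}

Both theorems are non-asymptotic, so they also cover large constant degrees. The ceiling is sharp for every graph model with $\Sm\ge c\sqrt\nu$. Indeed, if $\Ec=0$ and $M$ is a suitably scaled maximizer in the definition of $\Sm$, then $R_1(0)=1/\Sm$.

\begin{thm}[Critical depth]\label{thm:critical}
Assume {\rm(G)} and $\inf_{t\ge1}\xi_t\ge\gamma$. Let $\nu\to\infty$, let $k=k_n$, and put $\zeta:=\ip u{(A-\ex A)u}/\lambda$.
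\begin{itemize}
\item[(a)] The variable $\zeta$ is asymptotically normal, with variance of order $1/(n\nu)$. If $k\le c_*\nu^2\log\nu$ and $k=o(\sqrt{n\nu})$, then
\[
\frac{\rho_k}{R_k(k\zeta)}\to1\ \text{ in probability},\qquad \sqrt\nu\,\rho_k\asymp_P1+\frac k{\sqrt n}.
\]
\item[(b)] Suppose also that some unit vector $w$ has $w^T\mu_\ell\ge\gamma$ for all $\ell$. There is $C_*=C_*(\gamma)$ such that $\sqrt\nu\,\rho_k\to\infty$ in probability whenever $k/\sqrt n\to\infty$ or $k\ge C_*\nu^2\log\nu$.
\end{itemize}
\end{thm}

For an example, fix the class proportions, linearly independent class means, and a matrix $B/p$ with positive entries such that $\sep(u)>0$. Then (G) holds by the Perron--Frobenius theorem. Both $u$ and $\one$ lie in the column space of $M$, which gives the other two hypotheses for a small $\gamma$. With two classes, $\sep(u)>0$ means that the two row sums of $P$ differ.

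The symmetric two-class model has $\sep(u)=0$, and its critical depth is only logarithmic.

\begin{thm}[Symmetric model]\label{thm:sym}
Let $L=2$, $\pi_1=\pi_2$, $B_{11}=B_{22}$ and $\mu_1=-\mu_2$. Assume {\rm(G)}, $\nu\to\infty$ and $\nu=o(n)$. Put $\lambda_\pm=n(B_{11}\pm B_{12})/2$ and $\bar\varepsilon=\frac1n\sum_i\varepsilon_i$. Then $\Sm=2|\lambda_-|/\sigma_1$. There is a deterministic $\kappa=(1+O(1/\nu))\lambda_+/|\lambda_-|$ such that, whenever $2\le k\le c_*\nu^2\log\nu$ and $\kappa^k\le\sqrt n$,
\[
\rho_k=\Bigl(\frac1{\Sm^2}+\frac{\kappa^{2k}\|\bar\varepsilon\|_2^2}{4\|\mu_1\|_2^2}\Bigr)^{1/2}+o_P\Bigl(\frac1{\sqrt\nu}+\frac{\kappa^k}{\sqrt n}\Bigr).
\]
\end{thm}

Thus two layers already attain the ceiling in this model. For i.i.d.\ noise with a fixed nondegenerate law, $\|\bar\varepsilon\|_2\asymp_Pn^{-1/2}$. Within the stated range, the SNR then stays at the ceiling until depth $\log(n/\nu)/(2\log\kappa)+O(1)$ and afterwards loses a factor $\kappa$ per layer.

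\subsection{Previous Work}

The main theorem of Vinas and Amini~\cite{VA24} bounds $\sqrt\nu\rho_k$ above by a multiple of $1/c_\xi$ and below by a multiple of $c_\xi$. Their separation factor $c_\xi$ typically decays exponentially in $k$, and the lower bound is guaranteed only with probability proportional to $c_\xi^4$. Their growth conditions require $\nu\gtrsim\log n$ and force $k<\frac14\log\nu$. Theorem~\ref{thm:ceiling} removes these restrictions from the lower bound. Theorems~\ref{thm:exact} and~\ref{thm:critical} close the gap between the two bounds on the optimal range of depths. Unlike~\cite{VA24}, we do not track how the constants depend on $L$ and the other fixed parameters.

The closest later result is~\cite{VA25}. For fixed $k$ and $\nu\to\infty$, it proves that the empirical law of the rescaled features approaches a Gaussian mixture with explicit means and covariances. The limiting covariance at fixed depth, and the removal of the condition $\nu\gtrsim\log n$ in that setting, are due to that paper. Our contribution is the uniformity in depth, the finite-sample error bounds, and the location of the breakdown.

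The one-layer gain goes back to Baranwal, Fountoulakis and Jagannath~\cite{BFJ}. Wu et al.~\cite{Wu} estimate the depth at which oversmoothing begins in a two-class model. Wang, Baranwal and Fountoulakis~\cite{WBF} bound the error of many rounds of a convolution whose top eigenvector has been removed, for $\nu\gtrsim\log^2n$. They also expand matrix powers into words in the noise matrix. Baranwal~\cite{B26} proves a Kesten--Stigum dichotomy in depth for a different, distance-attenuated classifier on the limiting tree. These papers concern other aggregation rules than $A^kX$.

Several of our tools are borrowed. The comparison with a smaller random matrix in Lemma~\ref{lem:moment} is the method of Bandeira and van Handel~\cite{BvH}, adapted to non-symmetric entry distributions in~\cite{LvHY}. Expansions in the forms $\ip u{W^ju}$, and the Gaussian fluctuation of the top eigenvalue, are classical~\cite{FK,EKYY,CCH}. The role of high-degree nodes in the spectral radius and its upper tail is known from~\cite{KS,Basak}.

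\section{Signal Analysis}\label{sec:signal}

Put
\[
K:=\bigl\lfloor c_*\min\{\nu^2\log\nu,\sqrt{n\nu}\}\bigr\rfloor,\qquad
\epsilon_k:=\frac k{\sqrt{n\nu}},\qquad
\omega_m^2:=\frac{\nu+m}{\log(e+m/\nu)}.
\]
The sequence $\omega_m$ is increasing. It satisfies $\omega_{am}\le\sqrt a\,\omega_m$ for $a\ge1$, and $\omega_m^2\le2m\nu$ for $m\ge1$. Also $8K\le n$ and $\omega_K^2\le2c_*\nu^2$. For each of the finitely many constants $C_1$ that arise below, we take $c_*$ so small that $C_1\omega_K\le\nu/2$. It follows that
\begin{equation}\label{eq:sum}
\sum_{j=i}^K\Bigl(\frac{C_1\omega_j}\nu\Bigr)^j\le\sum_{j\ge i}\Bigl(C_1\sqrt{\frac{2j}\nu}\Bigr)^{i}2^{i-j}\le C\nu^{-i/2},\qquad i=1,2.
\end{equation}
All the walk counting we need is in the next lemma, which is proved in Appendix~\ref{app:count}.

\begin{lem}\label{lem:moment}
Let $q\ge2$ be even, $j\ge1$ and $qj\le n$. Let $U,U'$ be matrices of the same size, jointly independent of $A$, whose pairs of rows $(U_i,U'_i)$ are independent over $i\in[n]$. Suppose $\ex\|U_i\|_2^{2q}\le1$ and $\ex\|U_i'\|_2^{2q}\le1$. Then $h=\ip U{W^jU'}$ satisfies
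\[
|\ex h|\le(C\omega_j)^j,\qquad \|h-\ex h\|_{L^q}\le\sqrt{q/n}\,(C\omega_{qj})^j .
\]
\end{lem}

\subsection{A Renewal Proxy and Its Growth}

Splitting each word of $(W+P)^t$ at its first $P$ gives
\begin{equation}\label{eq:first}
A^t=W^t+\sum_{j=0}^{t-1}W^jPA^{t-1-j}.
\end{equation}
Regard $T_t:=QA^tQ$ and $H_j:=QW^jQ$ as operators on $\Vc$. Then $M_t=\ex[T_t]M$ and
\begin{equation}\label{eq:renewal}
T_t=H_t+\sum_{j=0}^{t-1}H_jPT_{t-1-j}.
\end{equation}
Let $\Hb_j:=\ex H_j$ and $\Delta_j:=H_j-\Hb_j$. Our proxy $\Tb_t$ is the deterministic solution of~\eqref{eq:renewal} with each $H_j$ replaced by $\Hb_j$.

Apply Lemma~\ref{lem:moment} to class indicators. Together with $\|\Hb_1\|\le1$ and~\eqref{eq:sum}, it gives
\begin{equation}\label{eq:H}
\sum_{j=1}^K\|\Hb_j\|\Bigl(\frac2{\gamma\nu}\Bigr)^j\le\frac C\nu,\qquad
\|\Delta_j\|_{L^q}\le\sqrt{q/n}\,(C\omega_{qj})^j\quad(qj\le n).
\end{equation}

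\begin{lem}\label{lem:proxy}
\begin{itemize}
\item[(a)] For $t\le\min\{\nu,K\}$, we have $\|\lambda^{-t}\Tb_t-\Po^t\|\le Ct/\nu$.
\item[(b)] Let $\Vc'\subseteq\Vc$ be invariant under $P$ and all $\Hb_j$. Suppose that $P|_{\Vc'}$ has a simple eigenvalue $\lambda'$ with $|\lambda'|\ge\gamma\nu$, and that its other eigenvalues have modulus at most $(1-\gamma)|\lambda'|$. Then there is a real $\theta=\lambda'(1+O(1/\nu))$ such that, on $\Vc'$,
\[
\|\theta^{-t}\Tb_t-(P/\lambda')^t\|\le C/\nu\qquad\text{for all }t\le K.
\]
\end{itemize}
\end{lem}

The proof is in Appendix~\ref{app:signal}. Part (b) says that, under a gap, graph noise essentially multiplies the mean by the scalar $(\theta/\lambda)^t$. This scalar will cancel from the SNR.

\subsection{Accuracy of the Proxy}

Let $F_0=F_0'=I$, and for $t\ge1$ let $F_t=\Tb_{t-1}P$ and $F'_t=P\Tb_{t-1}$. The part of $T_k$ that is linear in the $\Delta_j$ is
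\[
\Lambda_k:=\sum_{\substack{s+j+t=k\\ s,t\ge0,\ j\ge1}}F_s\Delta_jF'_t .
\]

\begin{lem}\label{lem:fluct}
Let $1\le k\le K$ and $\theta\ge\lambda/2$. Suppose $\|\Tb_t\|\le2\theta^t$ for all $t\le k$. Then
\[
\|\Lambda_k\|_{L^2}\le C\epsilon_k\theta^k,\qquad\|T_k-\Tb_k-\Lambda_k\|_{L^2}\le C\epsilon_k^2\theta^k.
\]
\end{lem}

This is also proved in Appendix~\ref{app:signal}. Since $\ex\Lambda_k=0$, the same hypotheses give the signal estimate
\begin{equation}\label{eq:signal}
\nn{M_k-\Tb_kM}\le C\epsilon_k^2\theta^k .
\end{equation}

\section{Noise Analysis}\label{sec:noise}

\subsection{A Regular Event}

In a very sparse graph $\|W\|$ can exceed $\|P\|$. We therefore control powers of $W$ only on $\Vc$ and on $X$.

\begin{lem}\label{lem:event}
Let $\nu^{-1/2}\le\eta\le1$. There is an event $\Omega_\eta$, of probability at least $1-C/(n\eta^2)$, on which:
\begin{itemize}
\item[(i)] $\|W^jQ\|\le(C\omega_j)^j$ for $1\le j\le K$;
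\item[(ii)] $\nn{W^jX}\le(C\omega_j)^j$ for $1\le j\le K$, and $\nn X\le2$, $\nn{AX}\ge\gamma\nu/2$;
\item[(iii)] $\bigl|\nn{Q^\perp WU}^2-\ns U^2\bigr|\le\eta\ns U^2$ for all class-constant $U$, and $\bigl|\nn{\psi_1}^2-N_1^2\bigr|\le\eta N_1^2$.
\end{itemize}
\end{lem}

\begin{proof}
Let $U$ be a class indicator or $X$. By Lemma~\ref{lem:moment}, $\nn{W^jU}^2=\ip U{W^{2j}U}$ has mean at most $(C\omega_j)^{2j}$ and standard deviation at most $n^{-1/2}(C\omega_j)^{2j}$. It exceeds $(1+2^j)(C\omega_j)^{2j}$ with probability at most $4^{-j}/n$. A union bound gives (i) and the first part of (ii). The rest of (ii) follows from Chebyshev's inequality, using $AX=PM+PQ\Ec+WX$ and $\ex\nn{Q\Ec}^2\le L/n$.

For (iii), note that $\ex W^2=\operatorname{diag}(\sigma_j^2+p_{jj}^2)$. Let $U,U'$ be class indicators, or let both equal $X$. Then $\ip{WU}{WU'}$ has mean $\frac1n\sum_j\sigma_j^2\,\ex[U_j\cdot U'_j]+O(1)$. Its standard deviation is at most $C\nu/\sqrt n$ by Lemma~\ref{lem:moment}. Independence of the edges gives $\ex\nn{QWU}^2\le C\nu/n$. So, with the stated probability, each $\ip{Q^\perp WU}{Q^\perp WU'}$ is within $c\eta\nu$ of $\frac1n\sum_j\sigma_j^2\,\ex[U_j\cdot U'_j]$, for a small $c$. The first claim follows column by column from bilinearity and~\eqref{eq:basic}. The second follows from $\psi_1=Q^\perp WX$ and $N_1^2=\ex\ns X^2\ge c\nu$.
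\end{proof}

Let $\Omega_A\supseteq\Omega_\eta$ be the event in (i). It depends only on $A$.

We have $\nn{\phi_t}^2=\ip{\phi_{t-1}}{\phi_{t+1}}\le\nn{\phi_{t-1}}\nn{\phi_{t+1}}$, so the ratios $\nn{\phi_{t+1}}/\nn{\phi_t}$ are nondecreasing. With $\beta:=\gamma\nu/4$, part (ii) therefore gives
\begin{equation}\label{eq:convex}
\nn{\phi_t}\ge\beta\nn{\phi_{t-1}}\quad\text{and}\quad\nn{\phi_t}\ge\beta^t\qquad\text{for all }t\ge1
\end{equation}
on $\Omega_\eta$. Since $Q^\perp P=0$, we also have the identity
\begin{equation}\label{eq:psi}
\psi_k=Q^\perp W\Mh_{k-1}+Q^\perp W\psi_{k-1}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:ceiling}}

Work on $\Omega_\eta$ with $\eta=\nu^{-1/4}$. Let $k\ge2$ be arbitrary and put $f=\nn{\phi_{k-1}}>0$. We claim that
\begin{equation}\label{eq:claim}
\nn{\psi_k}\ge(1-C\eta)\ns{\Mh_{k-1}}\quad\text{and}\quad\nn{\psi_k}\ge c\sqrt\nu f .
\end{equation}
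If $\nn{\psi_k}\ge\sqrt\nu f$, this follows from~\eqref{eq:basic}. Otherwise, \eqref{eq:psi} and $\|QW\|=\|WQ\|\le C\sqrt\nu$ give
\[
\nn{W\psi_{k-1}}\le\nn{QW\psi_{k-1}}+\nn{\psi_k}+\nn{W\Mh_{k-1}}\le C\sqrt\nu f .
\]
Using $P\psi_{k-1}=0$ and~\eqref{eq:convex}, we get
\[
\nn{\psi_{k-1}}^2=\ip{\psi_{k-1}}{A\phi_{k-2}}=\ip{W\psi_{k-1}}{\phi_{k-2}}\le C\sqrt\nu f^2/\beta\le C\eta^2f^2 .
\]
Hence $\nn{\Mh_{k-1}}\ge f/2$. Let $g=Q^\perp W\Mh_{k-1}$. By Lemma~\ref{lem:event},
\[
\nn g\ge(1-\eta)\ns{\Mh_{k-1}}\ge c\sqrt\nu f,\qquad\nn{Wg}\le(\|W^2Q\|+\|WQ\|^2)f\le C\nu f .
\]
So~\eqref{eq:psi} gives $\ip g{\psi_k}=\nn g^2+\ip{Wg}{\psi_{k-1}}\ge(1-C\eta)\nn g^2$. The Cauchy--Schwarz inequality now proves~\eqref{eq:claim}.

Next write $M_k=P\Mh_{k-1}+QW\phi_{k-1}+(M_k-\Mh_k)$. By~\eqref{eq:pyth} and~\eqref{eq:claim}, the last two terms have norm at most $CD_k$. Therefore
\[
\sep(M_k)\le\Sm\ns{\Mh_{k-1}}+CD_k\le\bigl((1+C\eta)\Sm+C\bigr)D_k\le(\Sm+C\nu^{1/4})D_k .
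\]
For $k=1$, we have $M_1=PM+(\ex W)M$, so $\sep(M_1)\le\Sm\ns M+C$. Also $D_1\ge(1-\eta)N_1\ge(1-\eta)\ns M\ge c\sqrt\nu$. The same bound follows. \qed

\subsection{Controlling the Within-Class Noise}

\begin{lem}\label{lem:within}
On $\Omega_\eta$, we have $\nn{\psi_k}=(1+O(\eta))\ns{\Mh_{k-1}}$ for all $2\le k\le K$.
\end{lem}

\begin{proof}
Let $t=k-1$. By~\eqref{eq:first}, $\psi_t=Q^\perp Y$, where $Y=W^tX+\sum_{j=1}^{t-1}W^jP\phi_{t-1-j}$. By~\eqref{eq:convex}, $\nn{P\phi_{t-1-j}}\le C\beta^{-j}\nn{\phi_t}$ and $1\le\beta^{-t}\nn{\phi_t}$. So for $i=0,1$, Lemma~\ref{lem:event} and~\eqref{eq:sum} give
\[
\nn{W^iY}\le C\nn{\phi_t}\sum_{j=1}^t(C\omega_{j+i})^{j+i}\beta^{-j}\le C\nu^{(i-1)/2}\nn{\phi_t}.
\]
The case $i=0$ shows that $\nn{\phi_t}\le2\nn{\Mh_t}$. Consequently
\[
\nn{W\psi_t}\le\nn{WY}+\|WQ\|\,\nn Y\le C\nn{\Mh_t}\le C\nu^{-1/2}\ns{\Mh_t}.
\]
Now use~\eqref{eq:psi} and Lemma~\ref{lem:event}(iii).
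\end{proof}

\subsection{Controlling the Drift}

\begin{lem}\label{lem:drift}
Under the hypotheses of Lemma~\ref{lem:fluct}, $\Mh_k-M_k=\Tb_kQ\Ec+\Lambda_kM+\mathcal R_k$, where
\[
\|\mathcal R_k1_{\Omega_A}\|_{L^2}\le C\theta^k\Bigl(\epsilon_k^2+\frac{\epsilon_k+\nu^{-1/2}}{\sqrt n}\Bigr)\le C\epsilon_k\theta^k .
\]
\end{lem}

\begin{proof}
We have $\mathcal R_k=(T_k-\ex T_k-\Lambda_k)M+J\Ec$, where $J=QA^k-\Tb_kQ$. Lemma~\ref{lem:fluct} bounds the first term. The matrix $J$ depends only on $A$ and has rank at most $L$, so $\ex[\nn{J\Ec}^2\mid A]\le L\|J\|^2/n$. By symmetry of $A$ and~\eqref{eq:first},
\[
\|J\|\le\|T_k-\Tb_k\|+\|Q^\perp A^kQ\|\le\|T_k-\Tb_k\|+\|W^kQ\|+\lambda\sum_{j=1}^{k-1}\|W^jQ\|\,\|T_{k-1-j}\| .
\]
Lemma~\ref{lem:fluct} gives $\|T_t\|_{L^2}\le C\theta^t$ for $t\le k$. With~\eqref{eq:sum}, this yields $\|J1_{\Omega_A}\|_{L^2}\le C\theta^k(\epsilon_k+\nu^{-1/2})$.
\end{proof}

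\subsection{Proof of Theorem~\ref{thm:exact}}

We may assume $k^2\le n\eta^2\xi_k^2$, since otherwise the claim is trivial. Then $k\le K$ and $\epsilon_k^2\le C/\nu$. If (G) fails, we also have $k\le\eta\xi_k\nu\le\nu$. In either case, Lemma~\ref{lem:proxy} provides $\theta=\lambda(1+O(1/\nu))$ with
\[
\|\theta^{-t}\Tb_t-\Po^t\|\le C\delta_k\le C\eta\xi_k\le1\qquad(t\le k).
\]
So Lemmas~\ref{lem:fluct} and~\ref{lem:drift} apply. For $t\in\{k-1,k\}$ with $t\ge1$, they give
\[
\theta^{-t}M_t=\Po^tM+O(\eta\xi_k),\qquad\theta^{-t}(\Mh_t-M_t)=\Po^t\Ec+E_t,
\]
where $\|E_t1_{\Omega_A}\|_{L^2}\le C(\epsilon_k+\delta_k/\sqrt n)\le C\epsilon_k$. By Markov's inequality, outside an event of probability $Ck^2/(n\eta^2\xi_k^2)$, the event $\Omega_\eta$ holds together with
\[
\nn{E_t}\le\eta\xi_k/\sqrt\nu,\qquad\nn{Q\Ec}\le\eta\xi_k .
\]

Now $\nn{\Po^{k-1}M}\ge\nn{\Po^kM}\ge c\xi_k$, so $N_k\ge c\xi_k\lambda^k/\sqrt\nu$. For $k\ge2$ we also have $\theta^{1-k}\Mh_{k-1}=\Po^{k-1}M+O(\eta\xi_k)$. Put $\tau=(\theta/\lambda)^k$. Using Lemma~\ref{lem:within}, or Lemma~\ref{lem:event}(iii) if $k=1$, we obtain
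\begin{align*}
\nn{\psi_k}&=\tau\,(1+O(\eta))N_k,\\
\nn{\Mh_k-M_k}&=\tau\,\bigl(\nn{P^k\Ec}+O(\eta N_k)\bigr),\\
\sep(M_k)&=\tau\,(1+O(\eta))\sep(P^kM).
\end{align*}
The first two lines determine $D_k$ through~\eqref{eq:pyth}. Dividing by the third cancels $\tau$ and proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:critical}}

\paragraph{Part (a).}
The variable $n\lambda\zeta=2\sum_{i<j}u_iu_j(A_{ij}-p_{ij})$ is a sum of independent, uniformly bounded terms. Its variance is at most $Cn\nu$. The variance is also at least $cn\nu$, because $p\le1-\gamma$,
\[
(n\lambda)^2=\Bigl(\sum_{i,j}p_{ij}u_iu_j\Bigr)^2\le n\nu\sum_{i,j}p_{ij}u_i^2u_j^2,
\]
and the diagonal contributes $O(\nu)$ to the last sum. Lindeberg's theorem gives asymptotic normality.

Take $\theta$ from Lemma~\ref{lem:proxy}(b) with $\Vc'=\Vc$. We have $\epsilon_k\to0$, so eventually $k\le K$. By~\eqref{eq:H} and~\eqref{eq:sum}, the terms of $\theta^{-k}\Lambda_k$ with $j\ge2$ have total $L^2$ norm $O(\epsilon_k/\sqrt\nu)$. For the terms with $j=1$, use $\Pi\Delta_1\Pi=\lambda\zeta\Pi$ and $\|\Delta_1\|_{L^2}\le C\sqrt{\nu/n}$. Both $\theta^{-s}F_s$ and $\theta^{-s}F_s'$ equal $\Pi+O((1-\gamma)^s+1/\nu)$, and $k\|\Po^k-\Pi\|\le C$. Summing over $s$ gives
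\[
\theta^{-k}\Lambda_k=k\zeta\Po^k+O_P\bigl(\epsilon_k\nu^{-1/2}+(n\nu)^{-1/2}\bigr).
\]
Hence~\eqref{eq:signal} and Lemma~\ref{lem:drift} yield
\begin{equation}\label{eq:lin}
\begin{aligned}
\theta^{-k}M_k&=\Po^kM+O(\nu^{-1}+\epsilon_k^2),\\
\theta^{-k}(\Mh_k-M_k)&=\Po^k(\Ec+k\zeta M)+o_P(\nu^{-1/2}+\epsilon_k).
\end{aligned}
\end{equation}
For $k\ge2$, the same relations at depth $k-1$ give $\theta^{1-k}\Mh_{k-1}=\Po^{k-1}M+o_P(1)$. So Lemma~\ref{lem:within} gives $\theta^{-k}\nn{\psi_k}=(1+o_P(1))\lambda^{-k}N_k$. For $k=1$ this follows from Lemma~\ref{lem:event}(iii).

Finally, $\lambda^{-k}N_k$ has order $\nu^{-1/2}$, while $\nn{\Po^k\Ec}=O_P(n^{-1/2})$ and $\nn{k\zeta\Po^kM}\asymp_P\epsilon_k$. Thus $R_k(k\zeta)\asymp_P\nu^{-1/2}+\epsilon_k$. The errors in~\eqref{eq:lin} therefore change $\rho_k$ by a factor $1+o_P(1)$, and (a) follows from~\eqref{eq:pyth}.

\paragraph{Part (b).}
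Passing to subsequences, it suffices to treat two cases.

\emph{Case 1: $k\ge C_*\nu^2\log\nu$ and $\nu\le n^{1/3}$.}
Let $b=\lceil64\nu^2\rceil$. By (H1), each node $i$ has at least $\gamma n-1$ potential neighbors with edge probability at least $\gamma p$. Split them into $b$ groups of size at least $cn/b$. Independently, each group contains a neighbor of $i$ with probability at least $c/\nu$. Hence $\pr(\deg i\ge b)\ge e^{-C\nu^2\log\nu}$.

A node of degree at least $b$ starts at least $b^{k/2}$ walks of length $k$, namely those that return to it at every second step. All entries of $Mw$ are at least $\gamma$. So, for $C_*$ large,
\[
\nn{M_k}\ge\ip\one{\ex[A^k]Mw}\ge\gamma(8\nu)^ke^{-C\nu^2\log\nu}\ge8(4\nu)^k .
\]
Let $\Gamma$ be the spectral projection of $A$ on $[-4\nu,4\nu]$. On the event $\Omega_1$ we have $\nn{AM_k}\le(\nu+\|WQ\|)\nn{M_k}\le2\nu\nn{M_k}$, and hence $\nn{(I-\Gamma)M_k}\le\frac12\nn{M_k}$. Also $\nn{\Gamma\phi_k}\le2(4\nu)^k$. Therefore
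\[
D_k\ge\nn{\Gamma M_k}-\nn{\Gamma\phi_k}\ge\tfrac14\nn{M_k}\ge c\sep(M_k).
\]
So $\rho_k\ge c$ with probability at least $1-C/n$.

\emph{Case 2: Case 1 fails for every $n$.}
The hypothesis of (b) then forces both $k/\sqrt n\to\infty$ and $\nu^2\log\nu/\sqrt n\to\infty$. In particular, eventually $\nu\ge\log n$. Under this condition $\|A-\ex A\|\le C\sqrt\nu$ with probability at least $1-1/n$ \cite[Theorem 5.2]{LR}.

Let $\hat\lambda$ be the top eigenvalue of $A$. By (G) and the Weyl and Davis--Kahan inequalities, on this event the other eigenvalues have modulus at most $(1-\gamma/2)\hat\lambda$, and the top eigenprojection is $\Pi+O(\nu^{-1/2})$. Since $\inf_t\xi_t\ge\gamma$, we have $\nn{\Pi M}\ge c$. So, uniformly in $t\ge\sqrt n$,
\begin{equation}\label{eq:top}
\log\nn{\phi_t}=t\log\hat\lambda+\log\nn{\Pi M}+O_P(\nu^{-1/2}).
\end{equation}
Choose $k_0$ with $k_0/\sqrt n\to\infty$ and $k_0=o(K)$. Then $\nu^{-1/2}=o(\epsilon_{k_0})$, and the proof of (a) gives
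\[
\nn{\phi_{k_0}}=\theta^{k_0}\nn{\Pi M}\bigl(1+k_0\zeta+o_P(\epsilon_{k_0})\bigr).
\]
Comparing with~\eqref{eq:top} shows that $\log\hat\lambda=\log\theta+\zeta+o_P((n\nu)^{-1/2})$.

Fix $x>0$. On the event $\{\sqrt\nu\rho_k\le x\}$ we have $D_k\le Cx\nu^{-1/2}\nn{M_k}$, so $\log\nn{\phi_k}=\log\nn{M_k}+O(x\nu^{-1/2})$. Insert this in~\eqref{eq:top} and divide by $k$. On this event, $\zeta$ is then within $o_P((n\nu)^{-1/2})$ of a deterministic number. By asymptotic normality, the probability of the event tends to zero. \qed

\subsection{Proof of Theorem~\ref{thm:sym}}

Let $v$ be the $\pm1$ class vector, so that $M=v\mu_1^T$. For $U=\one a^T+vb^T$, we have $\sep(PU)=2|\lambda_-|\|b\|_2$ and $\ns U^2=\sigma_1^2(\|a\|_2^2+\|b\|_2^2)$. This gives the value of $\Sm$. By (H2), $|\lambda_-|\ge\gamma\nu$ and $\|\mu_1\|_2\ge\gamma$.

Exchanging the two classes preserves the law of $A$. So $\one$ and $v$ are eigenvectors of $P$ and of every $\Hb_j$. Apply Lemma~\ref{lem:proxy}(b) to each of the two lines they span. The corresponding eigenvalues of $\Tb_t$ are $\theta_\pm^t(1+O(1/\nu))$, where $\theta_\pm=\lambda_\pm(1+O(1/\nu))$. Put $\kappa=\theta_+/|\theta_-|\ge1+c$. Then $k=O(\log n)$, so eventually $k\le K$, and $\epsilon_k^2=o(n^{-1/2})$.

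We use Lemmas~\ref{lem:fluct} and~\ref{lem:drift} with $\theta=\theta_+$, at the depths $t\in\{k-1,k\}$. Since $\nn{F'_sM}\le C|\theta_-|^s$,
\[
\|\Lambda_tM\|_{L^2}\le C\theta_+^t\sum_{s\ge0}\kappa^{-s}\sum_{j=1}^t\theta_+^{-j}\|\Delta_j\|_{L^2}\le\frac{C\theta_+^t}{\sqrt{n\nu}} .
\]
Also $\Tb_tQ\Ec=(1+o(1))\theta_+^t\one\bar\varepsilon^T+O_P(|\theta_-|^tn^{-1/2})$. With $e_n:=\nu^{-1/2}+\kappa^kn^{-1/2}$, and using $\nu=o(n)$ and $\kappa^k\le\sqrt n$, we obtain
\[
\theta_-^{-t}M_t=M+o(1),\qquad|\theta_-|^{-t}\nn{\Mh_t-M_t}=\kappa^t\|\bar\varepsilon\|_2+o_P(e_n).
\]
At $t=k-1$ this gives $|\theta_-|^{1-k}\nn{\Mh_{k-1}}=\|\mu_1\|_2+o(1)+O_P(e_n)$. By Lemma~\ref{lem:within},
\[
|\theta_-|^{-k}\nn{\psi_k}=\sigma_1\|\mu_1\|_2/|\lambda_-|+o_P(e_n).
\]
Finally, $\sep(M_k)=(2\|\mu_1\|_2+o(1))|\theta_-|^k$. The theorem follows from~\eqref{eq:pyth}. \qed

\section{Conclusion}

No choice of depth lifts the SNR of a poly-GNN above the ceiling $\Sm$, to leading order. When the Perron vector separates the classes, under the conditions of Theorem~\ref{thm:critical}, the rate $\sqrt\nu$ survives to depth of order $\min\{\sqrt n,\nu^2\log\nu\}$ and no further.

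We have not matched the constants $c_*$ and $C_*$ at the second scale. Also, the breakdown concerns the SNR of~\cite{VA24}, which centers the features at their expectations. It does not by itself imply that a classifier trained on the same graph fails. For instance, the drift at depth $\sqrt n$ is, to first order, a common rescaling of all the features.

\appendix

\section{Proofs for the Signal Analysis}\label{app:signal}

\subsection{Proof of Lemma~\ref{lem:proxy}}

(a) Let $C_2$ be the constant in the first bound of~\eqref{eq:H}, and put $\vartheta=\lambda(1+C_2/\nu)$. If $\|\Tb_s\|\le\vartheta^s$ for all $s<t$, the recursion gives
\[
\|\Tb_t-P\Tb_{t-1}\|\le\lambda\vartheta^{t-1}\sum_{j=1}^t\|\Hb_j\|\lambda^{-j}\le C_2\lambda\vartheta^{t-1}/\nu .
\]
Hence $\|\Tb_t\|\le\vartheta^t$, and both bounds hold for all $t\le K$ by induction. Telescoping gives $\|\Tb_t-P^t\|\le C_2t\vartheta^t/\nu$. For $t\le\nu$ we have $\vartheta^t\le e^{C_2}\lambda^t$.

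\medskip
(b) Restrict all operators to $\Vc'$. Let $S=P/\lambda'$, and let $\Pi'$ be its eigenprojection for the eigenvalue $1$. By~\eqref{eq:H}, the polynomial $G(z)=\sum_{j=0}^K\Hb_j(z/\lambda')^j$ equals $I+O(1/\nu)$ for $|z|\le2$. By the recursion, the Taylor coefficients of
\[
\mathcal T(z):=\bigl(G(z)^{-1}-zS\bigr)^{-1}
\]
at zero are $(\lambda')^{-t}\Tb_t$ for $t\le K$.

On the circle $|z|=1+\gamma$ we have $\|(I-zS)^{-1}\|\le\gamma^{-2}$, and therefore
\begin{equation}\label{eq:circle}
\mathcal T(z)=(I-zS)^{-1}+O(1/\nu).
\end{equation}
By Rouch\'e's theorem, $\det(G(z)^{-1}-zS)$ has exactly one zero $z_0$ inside the circle, counted with multiplicity, because $\det(I-zS)$ does. This zero is real, by symmetry under conjugation. So $\mathcal T$ has a simple pole at $z_0$, with residue $-\widetilde\Pi$, say. The residue of $(I-zS)^{-1}$ at $1$ is $-\Pi'$.

Integrate~\eqref{eq:circle} around the circle against $1$ and against $z$. This gives $\widetilde\Pi=\Pi'+O(1/\nu)$ and $z_0\widetilde\Pi=\Pi'+O(1/\nu)$, so $z_0=1+O(1/\nu)$. Integrating against $z^{-t-1}$ gives
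\[
(\lambda')^{-t}\Tb_t-z_0^{-t-1}\widetilde\Pi=S^t-\Pi'+O\bigl((1+\gamma)^{-t}/\nu\bigr).
\]
Multiply by $z_0^t$ and put $\theta=\lambda'/z_0$. The claim follows, since $\|S^t-\Pi'\|\le(1-\gamma)^t$ and $|z_0^t-1|(1-\gamma)^t\le C/\nu$ for all $t\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:fluct}}

Use formal power series, writing $T=\sum_tT_tz^t$ and similarly for the other sequences. By~\eqref{eq:renewal}, $T=\sum_{a\ge0}H(zPH)^a$. Likewise $F=\sum_a(z\Hb P)^a$ and $F'=\sum_a(zP\Hb)^a$. Substitute $H=\Hb+\Delta$ and group the words by their number $r$ of factors $\Delta$:
\[
T=\Tb+\sum_{r\ge1}F\Delta(zPF\Delta)^{r-1}F'.
\]
Let $\Lambda_{k,r}$ be the coefficient of $z^k$ in the $r$th term. Then $\Lambda_{k,1}=\Lambda_k$, and $\Lambda_{k,r}=0$ for $r>k$ because $\Delta_0=0$.

The coefficients of $z^t$ in $F$, $F'$ and $zPF$ have norm at most $8\theta^t$. Once the degrees $j_1,\dots,j_r\ge1$ of the random factors are fixed, the remaining degree can be shared among the $r+1$ deterministic factors in at most $\binom kr$ ways. Hence
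\[
\|\Lambda_{k,r}\|\le8^{r+1}\theta^k\binom kr\sum_{j_1+\dots+j_r\le k}\ \prod_{i=1}^r\theta^{-j_i}\|\Delta_{j_i}\| .
\]
We bound the $L^2$ norm of each product by H\"older's inequality, with exponents
\[
q_i=4\lceil\min\{r,k/j_i\}\rceil .
\]
These are admissible, since $\sum_i1/q_i\le\frac14\sum_i(1/r+j_i/k)\le\frac12$. They also satisfy $q_i\le4r$ and $q_ij_i\le8K\le n$. So $\omega_{q_ij_i}$ is at most $\sqrt{8rj_i\nu}$ and at most $3\omega_K$. In~\eqref{eq:H}, use the first of these bounds for one factor and the second for the other $j_i-1$ factors. This gives
\[
\theta^{-j_i}\|\Delta_{j_i}\|_{L^{q_i}}\le\frac{Cr}{\sqrt{n\nu}}\sqrt{j_i}\,2^{-j_i}.
\]
Summing over the $j_i$ and using $\binom krr^r\le(ek)^r$, we get $\|\Lambda_{k,r}\|_{L^2}\le\theta^k(C\epsilon_k)^r$. Since $\epsilon_k\le c_*$, these bounds form a convergent geometric series, and the lemma follows. \qed

\section{The Counting Lemma}\label{app:count}

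We prove Lemma~\ref{lem:moment}. Write $h=\frac1n\sum_wZ_w$, where $w=(i_0,\dots,i_j)$ ranges over $[n]^{j+1}$ and
\[
Z_w=W_{i_0i_1}\cdots W_{i_{j-1}i_j}\,(U_{i_0}\cdot U'_{i_j}).
\]
A walk may stay at a vertex, and such a step does not count as an edge. Put $m=qj$. For a sequence of $q$ walks, let $v$ and $t$ be the numbers of distinct vertices and distinct undirected edges that it uses. Its \emph{shape} is its equivalence class under relabeling of the vertices.

\paragraph{Reduction to shapes.}
The expectation $\ex\prod_{s=1}^q(Z_{w_s}-\ex Z_{w_s})$ vanishes if some edge is traversed exactly once in total. It also vanishes if some walk shares no vertex with the others. Let $\mathcal S$ be the set of remaining shapes. Each has $t\le m/2$ and at most $q/2$ connected components, so $v\le t+q/2\le m$.

For these shapes the expectation has modulus at most $2^qp^t$. To see this, expand the product into $2^q$ terms. In each term, the factors involving $U,U'$ contribute at most $1$, by H\"older's inequality. Each edge $e$ contributes at least one factor $|\ex W_e^a|\le p$ with $a\ge1$, and $|W_{ii}|\le1$. A shape has at most $n^v$ labelings. Since $v-t-q\le-q/2$ and $m\le n$,
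\begin{equation}\label{eq:shapes}
\ex(h-\ex h)^q\le2^q\sum_{\mathcal S}\nu^tn^{v-t-q}\le2^q\Bigl(\frac mn\Bigr)^{q/2}\Sigma,\qquad\Sigma:=\sum_{\mathcal S}\nu^tm^{v-t-q}.
\end{equation}

\paragraph{Comparison with a small matrix.}
Let $\alpha=\min\{\nu,m\}/(4m)$. Let $Y$ be a symmetric $m\times m$ matrix with unit diagonal, whose entries above the diagonal are independent copies of $2(\chi-\alpha)$, where $\chi\sim\mathrm{Bern}(\alpha)$. These entries are centered. Since $\alpha\le1/4$, for $a\ge2$ we have
\[
\ex[2(\chi-\alpha)]^a=2^a\alpha(1-\alpha)\bigl[(1-\alpha)^{a-1}-(-\alpha)^{a-1}\bigr]\ge2^a\alpha(1-\alpha)(1-2\alpha)^{a-1}\ge\alpha .
\]
So every term in the walk expansion of $\ex(\one^TY^j\one)^q$ is nonnegative. A shape in $\mathcal S$ has $m!/(m-v)!\ge e^{-m}m^v$ labelings in $[m]$, each of weight at least $\alpha^t$. Therefore
\[
\ex\|Y\|^m\ge\ex\Bigl(\frac{\one^TY^j\one}m\Bigr)^q\ge e^{-m}\sum_{\mathcal S}m^{v-q}\alpha^t\ge e^{-m}\Bigl(\frac{\alpha m}\nu\Bigr)^{m/2}\Sigma,
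\]
where the last step uses $\alpha m\le\nu$ and $t\le m/2$.

We now use \cite[Corollary 4.4.8]{V}. It states that a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent and centered, with $\psi_2$ norms at most $b$, has norm at most $Cb(\sqrt m+x)$ with probability at least $1-4e^{-x^2}$. The $\psi_2$ norm of $\chi$ is $(\log(1+1/\alpha))^{-1/2}$, so this applies to $Y-I$ with $b=C(\log(1/\alpha))^{-1/2}$. Integrate the tail, and absorb $\|I\|=1$ using $1/\alpha\le4m$. This gives $\ex\|Y\|^m\le(Cm/\log(1/\alpha))^{m/2}$. Since $\nu/\alpha=4\max\{\nu,m\}$ and $1/\alpha\ge e+m/\nu$,
\[
\Sigma\le\Bigl(\frac{C\nu}{\alpha\log(1/\alpha)}\Bigr)^{m/2}\le(C\omega_m)^m .
\]
Taking $q$th roots in~\eqref{eq:shapes}, and absorbing $2\sqrt j$ into $C^j$, proves the bound on $h-\ex h$.

\paragraph{The mean.}
Take $q=1$ and $m=j$, and let $\mathcal S$ be the set of shapes of single walks in which no edge is traversed exactly once. These have $v\le t+1\le\lfloor m/2\rfloor+1\le m$. Thus $|\ex h|\le\sum_{\mathcal S}\nu^tn^{v-t-1}\le\Sigma$. The comparison above applies unchanged and gives $|\ex h|\le(C\omega_j)^j$. \qed

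\end{document}
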